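# A Step Size Threshold for Convergence of the Discrete-Time Mean Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex objective, the mean field Langevin dynamics converges to the unique minimizer. The existing guarantees for its discretization, noisy gradient descent, only place the iterates near that minimizer. We ask whether the iterates converge. For smooth networks with periodic parameters, the answer changes at step size $\eta\approx\alpha^{1/4}$, where $\alpha$ is the log-Sobolev constant of the proximal Gibbs distributions. Below this threshold, up to a logarithmic factor, there is exactly one fixed point, and every trajectory converges to it linearly. Above the threshold, every McKean–Vlasov equation on the torus with a smooth finite-rank interaction arises as a scaling limit of noisy gradient descent on convex least squares problems. In particular, a strictly convex problem can have three fixed points, or predictions that oscillate forever. Multiple fixed points also occur in Euclidean space with $\ell_2$-regularization.

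## 1 INTRODUCTION

A mean field neural network is an average $h_q(x)=\mathbb E_{\theta\sim q}[h_\theta(x)]$ of neurons over a parameter distribution $q$. With a convex loss, its risk $F(q)$ is convex in $q$. At infinite width, noisy gradient descent reads

$$\theta^{(k+1)}=\theta^{(k)}-\eta\nabla\frac{\delta F}{\delta q}(q^{(k)})(\theta^{(k)})+\sqrt{2\lambda\eta}\,\xi^{(k)},\tag{1}$$

where $q^{(k)}$ is the law of $\theta^{(k)}$ and the $\xi^{(k)}$ are independent standard Gaussians.

Nitanda, Wu and Suzuki (2022) analyzed (1) through the *proximal Gibbs distribution* $p_q\propto\exp(-\lambda^{-1}\delta F(q)/\delta q)$. If every $p_q$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$, they proved that the continuous-time dynamics converges linearly to the minimizer of $F(q)+\lambda\mathbb E_q[\log q]$. In discrete time they obtained linear decay down to an error of order $\eta/\alpha$.

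What the iterates do within this error is left open. For linear $F$, the update is an ergodic Markov chain, and the error is the bias of its limit. For nonlinear $F$, the transition kernel depends on the current law, and it is not clear that a limit exists. We therefore ask:

> *Does convexity force the sequence $q^{(k)}$ to converge, to a limit that does not depend on the initialization?*

### 1.1 Contributions

We answer this question on a flat torus of side $L$.

- **Convergence below the threshold.** Suppose $\Gamma\eta\le1$ and $\Gamma\eta^4\log(L/\eta)\le\alpha$, where $\Gamma$ is polynomial in the dimension, the smoothness and $1/\lambda$. Then (1) has a unique fixed point and converges to it at a rate of the same order as in continuous time (Theorem 1). The interaction may be arbitrarily strong.
- **Arbitrary dynamics above the threshold.** When $\eta^4/\alpha$ is a large constant, (1) applied to a convex least squares problem can follow any prescribed McKean–Vlasov equation with smooth finite-rank interaction (Theorem 2). That equation need not be a gradient flow.
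- **Sharpness.** Both uniqueness and convergence can fail with $\eta^4=O(\alpha)$ and fixed smoothness (Corollary 1). The threshold is thus optimal up to the logarithm. Uniqueness also fails on $\mathbb R$ with $\ell_2$-regularization (Corollary 2).

### 1.2 Related Literature

**Mean field Langevin dynamics.** Continuous-time convergence was proved by Nitanda et al. (2022) and by Chizat (2022), whose setting includes the torus. Wang and Chizat (2026) study local rates. Suzuki et al. (2023) and Nitanda et al. (2025) extend the discrete-time analysis to finite width, and their bounds retain an error of order $\eta/\alpha$. Contraction arguments apply to discretizations under displacement convexity (e.g., Malrieu, 2003), which neural network risks generally lack. We know of no earlier result that decides the convergence of (1) for convex risks with strong interaction.

**Discretization of linear Langevin dynamics.** The one-step interpolation method under an LSI is due to Vempala and Wibisono (2019). Mou et al. (2022) improve the resulting bounds under higher smoothness. The first-order correction to the potential in Definition 1 goes back to Batrouni et al. (1985); see also Debussche and Faou (2012). Correctors for the bias are used for strongly log-concave targets by Pedrotti and Whalley (2026) and Chen et al. (2026). Katsoulakis et al. (2014) quantify the irreversibility of the Euler scheme.

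**Ratchets and homogenization.** Irreversibility in an asymmetric periodic potential produces directed motion, known as the ratchet effect (Reimann, 2002). In our examples, the current predictions of the network steer this motion. The analysis uses perturbed test functions (Pavliotis and Stuart, 2008) and the effective mobility of Lifson and Jackson (1962).

### 1.3 Notations

We write $\|\cdot\|_1$ for the $L^1$ norm, $\operatorname{osc}f=\sup f-\inf f$, and $S_\#q$ for the pushforward of $q$ by $S$. The set of probability densities with finite entropy is $\mathcal P$. A density $p$ satisfies LSI($\alpha$) if

$$\mathrm{KL}(q\|p)\le\frac1{2\alpha}\mathbb E_q|\nabla\log(q/p)|^2\quad\text{for all }q.$$

We use Pinsker's inequality $\|q-p\|_1^2\le2\mathrm{KL}(q\|p)$. We also use the lemma of Holley and Stroock (1987): if $p$ satisfies LSI($\alpha$), then the density proportional to $e^fp$ satisfies LSI($\alpha e^{-\operatorname{osc}f}$).

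## 2 PRELIMINARIES

### 2.1 Problem Setup

Let $\Theta=(\mathbb R/L\mathbb Z)^d$ with $L\ge1$, and consider

$$F(q)=\mathbb E_{(X,Y)}[\ell(h_q(X),Y)]+\mathbb E_q[r],\qquad \mathcal L(q)=F(q)+\lambda\mathbb E_q[\log q].$$

Replacing $(F,\eta,\lambda)$ by $(F/\lambda,\lambda\eta,1)$ leaves (1) unchanged, so **we set $\lambda=1$**. For $\lambda<1$, this replaces the constant $K$ below by $K/\lambda$.

**Assumption 1.** There is $K\ge1$ with the following properties.

1. The functions $r$ and $\theta\mapsto h_\theta(x)$ are $C^7$, and their partial derivatives of orders $0,\dots,7$ are bounded by $K$.
2. On an interval containing the range of $h$, the loss $\ell(\cdot,y)$ is convex, and $\partial_z\ell(\cdot,y)$ is $K$-Lipschitz and bounded by $K$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm in $L^2$ of the data distribution. For a dual variable $g$ with $|g|\le K$, and for $q\in\mathcal P$, define

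$$V_g(\theta)=\langle g,h_\theta\rangle+r(\theta),\qquad g_q=\partial_z\ell(h_q(X),Y).$$

Then $\delta F(q)/\delta q=V_{g_q}$ and $p_q\propto e^{-V_{g_q}}$. Let $B(q',q)=F(q')-F(q)-\int V_{g_q}(q'-q)$ be the Bregman divergence. Assumption 1 gives

$$0\le B(q',q)\le\tfrac K2\|h_{q'}-h_q\|^2,\qquad\|g_{q'}-g_q\|\le K\|h_{q'}-h_q\|\le K^2\|q'-q\|_1.\tag{2}$$

**Assumption 2.** There is $\alpha\in(0,1]$ such that $p_q$ satisfies LSI($\alpha$) for every $q\in\mathcal P$.

Let $q_*$ be the minimizer of $\mathcal L$, and put $\mathcal E(q)=\mathcal L(q)-\mathcal L(q_*)$. We use the entropy sandwich of Nitanda et al. (2022, Proposition 1) and Chizat (2022):

$$\mathrm{KL}(q\|q_*)\le\mathcal E(q)\le\mathrm{KL}(q\|p_q).\tag{3}$$

### 2.2 Optimization Dynamics

Let $P_g$ be the Markov kernel of $\theta\mapsto\theta-\eta\nabla V_g(\theta)+\sqrt{2\eta}\,\xi$. The update (1) is the map $q\mapsto qP_{g_q}$. This map is weakly continuous on the compact convex set of probability measures on $\Theta$, so it has a fixed point by the Schauder–Tychonoff theorem. Every fixed point is smooth and positive. We take $q^{(0)}\in\mathcal P$, which holds automatically after one step.

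In Section 3 and Appendix A.1, the constants in $\lesssim$ and $O(\cdot)$ are polynomials in $d$ and $K$. They do not depend on $L$, $\alpha$ or $\eta$. We assume throughout that $\eta$ is below a sufficiently small inverse polynomial in $d$ and $K$.

## 3 CONVERGENCE ANALYSIS

We first build an approximate Lyapunov function, which brings every trajectory near $q_*$. We then recenter it at a fixed point, so that every additive error becomes a multiplicative one.

### 3.1 Basic Properties of One Step

**Definition 1 (Corrected proximal Gibbs distribution).** We set

$$W_g=\tfrac12\Delta V_g-\tfrac14|\nabla V_g|^2,\qquad U_g=V_g+\eta W_g,\qquad\pi_g\propto e^{-U_g},$$

and define the corrected objective $\Psi(q)=\mathcal L(q)+\eta\,\mathbb E_q[W_{g_q}]$.

By the Holley–Stroock lemma, $\pi_{g_q}$ satisfies LSI($\alpha/2$). The first lemma shows that one step is a Langevin diffusion for $\pi_g$ in a slightly deformed metric, up to a force of order $\eta^2$.

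**Lemma 1.** For every $g$ and $q\in\mathcal P$, there is a curve $(\nu_t)_{0\le t\le\eta}$ from $q$ to $qP_g$ with

$$\partial_t\nu_t+\nabla\cdot(\nu_tv_t)=0,\qquad v_t=-G_{t,g}\Big(\nabla\log\frac{\nu_t}{\pi_g}+e_{t,g}\Big).$$

The symmetric matrix field $G_{t,g}$ and the vector field $e_{t,g}$ do not depend on $q$. Uniformly in $t$ and $\theta$, the quantities $(G_{t,g}-I)/\eta$ and $e_{t,g}/\eta^2$ are $O(1)$ and are $O(1)$-Lipschitz in $g$.

*Proof.* Drop the index $g$ and put $s=\eta-t$. Define

$$S_t=\mathrm{id}-s\nabla(V+tW),\qquad H=\nabla^2(V+tW),\qquad A=\nabla S_t=I-sH.$$

Each $S_t$ is a diffeomorphism. The map $S_0$ is the gradient step, and $S_\eta=\mathrm{id}$. Set

$$\tilde\nu_t=e^{t\Delta}(S_0)_\#q,\qquad\nu_t=(S_t^{-1})_\#\tilde\nu_t=(\tilde\nu_t\circ S_t)\det A.$$

This curve has the required endpoints. The heat flow has velocity $-\nabla\log\tilde\nu_t$, so $Av_t+\partial_tS_t=-(\nabla\log\tilde\nu_t)\circ S_t$. This gives the stated formula with

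$$G=A^{-2},\qquad e=A\,\partial_tS_t-\nabla\log\det A-\nabla U.$$

We have $\partial_tS_t=\nabla V+(t-s)\nabla W$ and $-\partial_i\log\det A=s\operatorname{tr}\partial_iH+s^2\operatorname{tr}(A^{-1}H\partial_iH)$. The first-order terms of $e$ therefore sum to $s(\nabla\Delta V-\nabla^2V\nabla V-2\nabla W)=0$. What remains is

$$e=st\,(\nabla\Delta W-\nabla^2W\nabla V)-s(t-s)H\nabla W+s^2\big(\operatorname{tr}(A^{-1}H\partial_iH)\big)_{i=1}^d.\tag{4}$$

The bounds follow because $V_g$ is affine in $g$. ∎

The *dissipation* of the step is

$$\mathsf D(q,g)=\int_0^\eta\mathbb E_{\nu_t}\Big|\nabla\log\frac{\nu_t}{\pi_g}\Big|^2dt,\qquad\mathsf D_k=\mathsf D(q^{(k)},g_{q^{(k)}}).$$

Its *displacement* is $\mathsf M=\sup\{|\int\psi\,(qP_g-q)|:\|\psi\|_{C^1}\le1\}$. The next lemma compares $\nu_t$ with a closed loop of reference distributions.

**Lemma 2.** Let $(\Pi_t)_{0\le t\le\eta}$ be positive densities with $\Pi_0=\Pi_\eta$ and $\partial_t\Pi_t+\nabla\cdot(\Pi_t\hat v_t)=0$. Suppose that $|\hat v_t|\lesssim1$, that $\|\Pi_0/\Pi_t\|_{C^1}\lesssim1$, and that each $\Pi_t$ satisfies LSI($\alpha'$) with $\alpha'\le1$. Put

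$$\zeta_t=\log(\nu_t/\Pi_t),\qquad R_t=v_t-\hat v_t+G_{t,g}\nabla\zeta_t,\qquad\mathsf H_t=\mathrm{KL}(\nu_t\|\Pi_t),$$

$$\mathsf I=\int_0^\eta\mathbb E_{\nu_t}|\nabla\zeta_t|^2dt,\qquad\mathsf R=\int_0^\eta\mathbb E_{\nu_t}|R_t|^2dt.$$

Then

$$\text{(a) }\ \mathsf H_\eta-\mathsf H_0\le-\tfrac12\mathsf I+\mathsf R,\qquad\text{(b) }\ \alpha'\eta\,\mathsf H_0\le\mathsf I+\mathsf R,\qquad\text{(c) }\ \mathsf M^2\lesssim\eta(\mathsf I+\mathsf R).$$

*Proof.* Entropy is continuous along the heat flow, so $\mathsf H_t$ is continuous at $0$. For $t>0$,

$$\dot{\mathsf H}_t=\mathbb E_{\nu_t}[\nabla\zeta_t\cdot(v_t-\hat v_t)]=\mathbb E_{\nu_t}[-\nabla\zeta_t\cdot G\nabla\zeta_t+\nabla\zeta_t\cdot R_t].$$

Since $\frac34I\preceq G\preceq\frac54I$, Young's inequality gives (a). It also gives $\mathsf H_0\le\mathsf H_t+\frac32\mathsf I+\mathsf R$. Multiplying this by $2\alpha'$, applying the LSI and integrating over $t$ gives (b).

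For (c), let $\psi_t=\psi\,\Pi_0/\Pi_t$, which equals $\psi$ at both endpoints. Integration by parts gives

$$\frac d{dt}\mathbb E_{\nu_t}[\psi_t]=\mathbb E_{\nu_t}[\nabla\psi_t\cdot(R_t-G\nabla\zeta_t)-\psi_t\,\hat v_t\cdot\nabla\zeta_t].$$

Integrate over $t$ and apply the Cauchy–Schwarz inequality. ∎

It remains to account for the change of the dual variable. Let $\mathcal G_g=\Delta-\nabla V_g\cdot\nabla$. Taylor's formula in the step size gives

$$P_gh-h=\eta\,\mathcal G_gh+\eta^2Q_g,\qquad|Q_g|\lesssim1,\qquad|Q_g-Q_{g'}|\lesssim\|g-g'\|.\tag{5}$$

**Lemma 3.** Let $g=g_q$, $q^+=qP_g$ and $g^+=g_{q^+}$. Then $\|g^+-g\|\lesssim\mathsf M$, and

$$\Psi(q^+)-\Psi(q)=\mathrm{KL}(q^+\|\pi_g)-\mathrm{KL}(q\|\pi_g)-\frac{\eta^2}2\langle g^+-g,\mathbb E_q[Q_g]\rangle+O(\mathsf M^2).$$

*Proof.* The left side equals the difference of the two divergences plus $B(q^+,q)+\eta\,\mathbb E_{q^+}[W_{g^+}-W_g]$. By (2), $B(q^+,q)\lesssim\mathsf M^2$ and $\|g^+-g\|\lesssim\mathsf M$. Since $W_g$ is quadratic in $g$,

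$$W_{g'}-W_g=\tfrac12\langle g'-g,\mathcal G_gh\rangle+O(\|g'-g\|^2).\tag{6}$$

Finally, (5) gives $\eta\,\mathbb E_{q^+}[\mathcal G_gh]=\eta\,\mathbb E_q[\mathcal G_gh]+O(\mathsf M)=-\eta^2\mathbb E_q[Q_g]+O(\mathsf M)$. ∎

Equation (6) is the reason the correction survives the interaction. The derivative of $W_g$ in the dual variable is half the generator applied to the neuron, and its mean is small whenever the predictions move slowly.

### 3.2 Convergence to a Neighborhood

**Proposition 1.** Under Assumptions 1 and 2, for all $0\le j\le k$,

$$\mathcal E(q^{(k)})\le3e^{-\alpha\eta k/24}\,\mathcal E(q^{(0)})+O\Big(\eta^2+\frac{\eta^4}\alpha\Big),\tag{7}$$

$$\sum_{i=j}^{k-1}\mathsf D_i\lesssim\mathcal E(q^{(j)})+\eta^2+(k-j)\eta^5.\tag{8}$$

*Proof.* Let $q=q^{(k)}$ and $g=g_q$. Apply Lemma 2 with $\Pi_t=\pi_g$ and $\hat v_t=0$, so that $\mathsf I=\mathsf D_k$ and $\mathsf R\lesssim\eta^5$. Write $\Psi_k=\Psi(q^{(k)})-\Psi(q_*)$. Lemma 3, parts (a) and (c), and Young's inequality give

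$$\Psi_{k+1}-\Psi_k\le-\tfrac12\mathsf D_k+O(\eta^5+\eta^2\mathsf M+\mathsf M^2)\le-\tfrac14\mathsf D_k+O(\eta^5).\tag{9}$$

By (2), (3) and Pinsker's inequality,

$$|\Psi_k-\mathcal E(q)|\le O(\eta)\|q-q_*\|_1\le\tfrac12\mathcal E(q)+O(\eta^2).\tag{10}$$

Summing (9) now proves (8). Next, Jensen's inequality, Pinsker's inequality and (3) give

$$\mathrm{KL}(q\|\pi_g)\ge\mathrm{KL}(q\|p_q)+\eta\int W_g\,(q-p_q)\ge\tfrac12\mathcal E(q)-O(\eta^2).$$

Combining this with part (b), (9) and (10), we obtain

$$\Psi_{k+1}\le(1-\alpha\eta/24)\Psi_k+O(\alpha\eta^3+\eta^5).$$

Iterating and using (10) again proves (7). ∎

### 3.3 Convergence to the Fixed Point

**Theorem 1.** There are a polynomial $\Gamma=\Gamma(d,K)$ and a universal constant $c>0$ with the following property. Suppose Assumptions 1 and 2 hold and

$$\Gamma\eta\le1,\qquad\Gamma\eta^4\log(L/\eta)\le\alpha.\tag{11}$$

Then (1) has exactly one fixed point $\bar q$, and $\mathcal E(\bar q)\le\Gamma(\eta^2+\eta^4/\alpha)$. For every $q^{(0)}\in\mathcal P$ and $k\ge0$,

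$$\mathrm{KL}(q^{(k)}\|\bar q)\le\Gamma\big(1+\mathcal E(q^{(0)})\big)\,e^{-c\alpha\eta k}.$$

A fixed point need not be a proximal Gibbs distribution, so Assumption 2 does not apply to it directly. The following lemma, proved in Appendix A.1, supplies the needed comparison.

**Lemma 4.** Assume (11). Let $\bar q$ be a fixed point, let $\bar g=g_{\bar q}$, and let $\bar q_t$ be its curve from Lemma 1. Then $f_t=\log(\bar q_t/\pi_{\bar g})$ satisfies

$$\operatorname{osc}f_t\le5,\qquad|\nabla f_t|\lesssim1,\qquad\|\log(\bar q_t/\bar q)\|_{C^1}\lesssim\eta^2.$$

*Proof of Theorem 1.* Take any fixed point $\bar q$. The bound on $\mathcal E(\bar q)$ follows from (7), applied to the constant trajectory.

*Step 1: the recentered objective.* For $q\in\mathcal P$ with $g=g_q$, define

$$\Phi(q)=\Psi(q)-\Psi(\bar q)-\int f_0\,(q-\bar q)+\frac{\eta^2}2\langle g-\bar g,\mathbb E_{\bar q}[Q_{\bar g}]\rangle.$$

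Stationarity and (5) give $\eta\,\mathbb E_{\bar q}[Q_{\bar g}]=-\mathbb E_{\bar q}[\mathcal G_{\bar g}h]$. Expanding $\mathcal L$ around $\bar q$, we find

$$\Phi(q)=\mathrm{KL}(q\|\bar q)+B(q,\bar q)+\eta\,\mathbb E_q[W_g-W_{\bar g}]-\frac\eta2\langle g-\bar g,\mathbb E_{\bar q}[\mathcal G_{\bar g}h]\rangle.$$

By (6) and (2), the last two terms together are $O(\eta\|q-\bar q\|_1^2)$. Hence

$$\tfrac12\big(\mathrm{KL}(q\|\bar q)+B(q,\bar q)\big)\le\Phi(q)\le\tfrac32\big(\mathrm{KL}(q\|\bar q)+B(q,\bar q)\big).\tag{12}$$

*Step 2: the reference loop.* Suppose that $q=q^{(k)}$ satisfies $\|q-\bar q\|_1\le\delta$, where $\delta$ is a sufficiently small inverse polynomial. Put $\gamma=\|g-\bar g\|$. By (2) and (12), $\gamma^2\lesssim\min\{\delta^2,\Phi(q)\}$.

Let $\omega\propto e^{-(U_g-U_{\bar g})}$ be normalized by $\mathbb E_{\bar q}[\omega]=1$, so that $\|\omega-1\|_{C^1}\lesssim\gamma$. With $\bar v_t$ the velocity of $\bar q_t$, define

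$$\Pi_t=\bar q_t+(\omega-1)\bar q,\qquad\hat v_t=\bar q_t\bar v_t/\Pi_t.$$

This pair solves the continuity equation exactly. We can write $\Pi_t=\omega\bar q_te^{c_t}$, where

$$e^{c_t}=1+(1-1/\omega)(\bar q/\bar q_t-1).$$

Lemma 4 gives $\|c_t\|_{C^1}\lesssim\gamma\eta^2$. Up to a constant, $\log(\Pi_t/\pi_g)$ equals $f_t+c_t$, whose oscillation is at most $6$. Thus Lemma 2 applies with $\alpha'=e^{-6}\alpha/2$. Its residual is

$$R_t=\frac{\bar q_t}{\Pi_t}G_{t,\bar g}(\nabla f_t+e_{t,\bar g})-G_{t,g}(\nabla f_t+\nabla c_t+e_{t,g}).$$

The Lipschitz bounds of Lemma 1 give $|R_t|\lesssim\gamma(|\nabla f_t|+\eta^2)$.

We have no small pointwise bound on $\nabla f_t$. Instead we use the identity $\nabla f_t=\nabla\log(\nu_t/\pi_g)-\nabla\zeta_t-\nabla c_t$, which controls it by the dissipation of the current iterate:

$$\mathsf R\lesssim\gamma^2(\mathsf D_k+\mathsf I+\eta^5)\lesssim\delta^2\,\mathsf I+(\mathsf D_k+\eta^5)\Phi(q).\tag{13}$$

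*Step 3: one-step contraction.* Since $\Pi_0\propto\pi_ge^{f_0}$, Lemma 3 gives

$$\Phi(q^+)-\Phi(q)=\mathsf H_\eta-\mathsf H_0-\frac{\eta^2}2\big\langle g^+-g,\ \mathbb E_q[Q_g]-\mathbb E_{\bar q}[Q_{\bar g}]\big\rangle+O(\mathsf M^2).$$

The inner product is $O(\mathsf M\sqrt{\Phi(q)})$ by (5) and (12). Parts (a) and (c) of Lemma 2, Young's inequality and (13) yield

$$\Phi(q^+)-\Phi(q)\le-\tfrac14(\mathsf I+\mathsf R)+O(\mathsf D_k+\eta^5)\,\Phi(q).$$

Convexity gives $\int(V_g-V_{\bar g})(q-\bar q)=B(q,\bar q)+B(\bar q,q)\ge B(q,\bar q)$. By Jensen's inequality and (12),

$$\mathsf H_0\ge\mathrm{KL}(q\|\bar q)+\int(U_g-U_{\bar g})(q-\bar q)\ge\mathrm{KL}(q\|\bar q)+B(q,\bar q)-O(\eta\|q-\bar q\|_1^2)\ge\tfrac13\Phi(q).$$

Part (b) now gives, with $2c=e^{-6}/24$,

$$\Phi(q^{(k+1)})\le\exp\big(-2c\alpha\eta+O(\mathsf D_k+\eta^5)\big)\,\Phi(q^{(k)}).\tag{14}$$

*Step 4: conclusion.* Let $k_0$ be the first index with $3e^{-\alpha\eta k_0/24}\mathcal E(q^{(0)})\le\delta^2/16$. Choose $\Gamma$ after $\delta$, so large that the error term in (7) is at most $\delta^2/16$. By (3) and Pinsker's inequality, $\|q^{(k)}-\bar q\|_1\le\delta$ for every $k\ge k_0$.

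By (8), the $O(\cdot)$ terms in (14) sum to $O(\delta^2+\eta^2+(k-k_0)\eta^5)$. For small $\delta$ and large $\Gamma$, it follows that

$$\Phi(q^{(k)})\le2e^{-c\alpha\eta(k-k_0)}\,\Phi(q^{(k_0)})\qquad(k\ge k_0).$$

Lemma 4 implies $|\log(q_*/\bar q)|\lesssim1$, so $\mathrm{KL}(q\|\bar q)\le\mathcal E(q)+O(1)$ for all $q$. In particular $\Phi(q^{(k_0)})\lesssim1$. Since $e^{c\alpha\eta k_0}\lesssim1+\mathcal E(q^{(0)})$, the claim follows for $k\ge k_0$. For $k<k_0$ it follows from (7), because then $1\lesssim e^{-\alpha\eta k/24}\mathcal E(q^{(0)})$.

Starting the iteration at any other fixed point proves uniqueness. ∎

## 4 DYNAMICS BEYOND THE THRESHOLD

The force $e_{t,g}$ need not be a gradient, and it depends on the current predictions. We now design convex problems in which it implements a prescribed interaction.

### 4.1 Emulation of McKean–Vlasov Equations

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Fix smooth functions $\phi_j:\mathbb T^d\to\mathbb R$ and $b_j:\mathbb T^d\to\mathbb R^d$ for $j=1,\dots,n$. The target equation is

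$$\partial_t\mu_t=\Delta\mu_t-\nabla\cdot\Big(\mu_t\sum_{j=1}^n\mathbb E_{\mu_t}[\phi_j]\,b_j\Big).\tag{15}$$

Its weak solutions are the laws of a McKean–Vlasov diffusion with bounded Lipschitz coefficients. They are unique and depend continuously on the initial law, uniformly on bounded time intervals (Sznitman, 1991).

Take $0<\sigma<1$ and $0<\eta\le\sigma^2$ such that $\varepsilon=\sigma\eta^2$ is the reciprocal of an integer. Let $L=2\pi/\varepsilon$, and call $u=\varepsilon\theta\in\mathbb T^d$ the *slow variable*. Define

$$h_j(\theta)=\phi_j(u)-4\sigma\sum_{i=1}^d(b_j+\nabla\phi_j)_i(u)\sin2\theta_i,\qquad F(q)=\frac12\sum_{j=1}^n\big(\mathbb E_q[h_j]\big)^2+\sum_{i=1}^d\mathbb E_q[\cos\theta_i].\tag{16}$$

This is a regularized least squares problem with $n$ examples. In this section and in Appendices A.2 and A.3, constants may depend on $(\phi_j,b_j)$, but not on $\sigma$ or $\eta$.

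Assumption 1 holds with a fixed $K$. The uniform law on $\Theta$ satisfies LSI($\varepsilon^2$) (Bakry et al., 2014), so the Holley–Stroock lemma gives Assumption 2 with

$$\alpha=\varepsilon^2/C=\sigma^2\eta^4/C.$$

Let $\mu^{(k)}$ be the law of $\varepsilon\theta^{(k)}$, and let $\mathcal W_1$ be the Wasserstein distance on $\mathbb T^d$. Write $\operatorname{av}$ for the average over $y\in[0,2\pi]$. One iteration will correspond to time

$$\tau=\beta_0\eta\varepsilon^2,\qquad\beta_0=\operatorname{av}(e^{\cos y})^{-2}.$$

**Theorem 2.** For all $T,\delta>0$ there is $\sigma_0>0$ with the following property. Let $\sigma\le\sigma_0$, and run (1) on (16) from any $q^{(0)}$ with $\mathcal E(q^{(0)})\le\sigma^{-2}$. Then for every $k\ge0$, the solution of (15) with $\mu_0=\mu^{(k)}$ satisfies

$$\sup_{0\le t\le T}\mathcal W_1\big(\mu^{(k+\lfloor t/\tau\rfloor)},\mu_t\big)\le\delta.$$

For the proof, we index the potentials by $m\in\mathbb R^n$, writing $V_m=\sum_jm_jh_j+\sum_i\cos\theta_i$. Along the iteration, $m_j^{(k)}=\mathbb E_{q^{(k)}}[h_j]$. Let $\mathcal A_m=\Delta+\sum_jm_jb_j\cdot\nabla$. The next lemma is proved in Appendix A.2.

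**Lemma 5.** Fix a smooth function $\varphi$ on $\mathbb T^d$ and a bounded set of vectors $m$. For small $\sigma$, there are functions $\Xi_m$ on $\Theta$ with

$$|\Xi_m-\varphi(u)|\le C\varepsilon,\qquad|\Xi_m-\Xi_{m'}|\le C\varepsilon\sigma|m-m'|,$$

such that for every $q\in\mathcal P$,

$$\Big|\mathbb E_{qP_m}[\Xi_m]-\mathbb E_q[\Xi_m]-\tau\,\mathbb E_q[(\mathcal A_m\varphi)(u)]\Big|\le C\sigma\tau+C\varepsilon\eta\sqrt{\eta\,\mathsf D(q,m)}.$$

*Proof of Theorem 2.* By (7), $\mathcal E(q^{(k)})\le C\sigma^{-2}$ for all $k$. Consider any $N\le T/\tau$ consecutive steps, and let constants depend on $T$. Since $\eta^5/\tau=1/(\beta_0\sigma^2)$, inequality (8) gives $\sum_i\mathsf D_i\le C\sigma^{-2}$ over these steps. By the Cauchy–Schwarz inequality,

$$\varepsilon\sum_i\big(\sqrt{\eta\mathsf D_i}+\eta^3\big)\le C/\sigma.$$

The errors in Lemma 5 therefore sum to at most $C(\sigma+\eta/\sigma)\le2C\sigma$.

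Since $|\nabla h_j|\le C\sigma$, Lemma 1 gives $|m^{(i+1)}-m^{(i)}|\le C\sigma(\sqrt{\eta\mathsf D_i}+\eta^3)$. The changes of $\Xi_{m^{(i)}}$ thus also sum to $O(\sigma)$. Finally, $m_j^{(i)}=\mathbb E_{\mu^{(i)}}[\phi_j]+O(\sigma)$. Telescoping gives

$$\mathbb E_{\mu^{(k+N)}}[\varphi]-\mathbb E_{\mu^{(k)}}[\varphi]=\tau\sum_{i=k}^{k+N-1}\mathbb E_{\mu^{(i)}}\Big[\Delta\varphi+\sum_j\mathbb E_{\mu^{(i)}}[\phi_j]\,b_j\cdot\nabla\varphi\Big]+O(\sigma).\tag{17}$$

Suppose the theorem fails along a sequence with $\sigma\to0$. Apply (17) to a countable family of test functions that is dense in $C^2$. The rescaled curves are then asymptotically equicontinuous in a compact space, so a subsequence converges uniformly on $[0,T]$. By (17), the limit solves (15). By uniqueness and continuous dependence, the exact solutions in the statement converge to the same limit. This is a contradiction. ∎

### 4.2 Loss of Uniqueness and Convergence

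**Corollary 1.** There are constants $C,K,c>0$ such that the following holds for every sufficiently small $\eta$. There are two problems of the form (16), with $d=1$ and $L\le C\eta^{-2}$, satisfying Assumption 1 with constant $K$ and Assumption 2 with $\alpha\ge\eta^4/C$, such that:

1. For the first problem, (1) has at least three fixed points.
2. For the second problem, some trajectory satisfies $\limsup_{j,k\to\infty}\|h_{q^{(j)}}-h_{q^{(k)}}\|\ge c$.

*Proof.* In both parts we fix a sufficiently small $\sigma_0$. For small $\eta$ we then choose $\sigma\in[\sigma_0/2,\sigma_0]$ so that $1/(\sigma\eta^2)$ is an integer.

(i) Take $n=1$, $\phi_1=\cos$ and $b_1=-\kappa\sin$, with $\kappa$ a large constant. For $|m|\le2$, the kernel $P_m$ has a positive continuous density. It therefore has a unique invariant law $\rho_m$, which is weakly continuous in $m$.

Lemma 2(a) with $\Pi_t=\pi_m$ gives $\mathsf D(\rho_m,m)\le C\eta^5$. Lemma 5 then gives $\mathbb E_{\rho_m}[(\mathcal A_m\varphi)(u)]=O(\sigma)$. As $\sigma\to0$, the law of $u$ under $\rho_m$ thus converges, uniformly in $\eta$, to the invariant density of $\mathcal A_m$. That density is proportional to $e^{\kappa m\cos u}$.

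For large $\kappa$ and small $\sigma$, the continuous function $m\mapsto\mathbb E_{\rho_m}[h_1]-m$ has signs $+,-,+,-$ at $m=-2,-\frac12,\frac12,2$. It has at least three zeros, and each gives a different fixed point.

(ii) Take $(\phi_j)=(1,\sin,\cos)$ and $(b_j)=(1,4\cos,-4\sin)$. The drift in (15) is $1+4\int\sin(u'-u)\,\mu_t(du')$. The solutions are those of the noisy Kuramoto equation with coupling $4$, rotated at unit speed. Put

$$z(\mu)=\mathbb E_\mu[e^{\mathrm iu}],\qquad\mathcal F(\mu)=\mathrm{KL}(\mu\|\mathrm{Unif})-2|z(\mu)|^2.$$

We use the following facts about this equation, whose critical coupling is $2$ (Bertini et al., 2010; Giacomin et al., 2012).

- The critical points of $\mathcal F$ are the uniform law and a circle $\mathcal M$ of minimizers. On $\mathcal M$, we have $\mathcal F<0$ and $|z|=\varrho>0$.
- Solutions are smooth for $t>0$, and $\mathcal F(\mu_t)$ decreases to a critical value.

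By parabolic smoothing, $\mu_0\mapsto\mathcal F(\mu_t)$ is continuous for each $t>0$. Solutions starting in $\mathcal M$ rotate rigidly. Hence, for some $r_0>0$, every $\mu_0$ in the closed $\mathcal W_1$-neighborhood $\mathcal U$ of $\mathcal M$ of radius $r_0$ satisfies

$$\mathcal F(\mu_1)<0,\qquad|z(\mu_\pi)-z(\mu_0)|\ge\tfrac32\varrho.$$

By Dini's theorem, $\mathcal F(\mu_t)\to\min\mathcal F$ uniformly on the compact set $\mathcal U$. Since $\mathcal F$ is lower semicontinuous, there is $T\ge\pi$ after which all these solutions stay within $r_0/2$ of $\mathcal M$.

Start with $\mu^{(0)}\in\mathcal M$, so that $\mathcal E(q^{(0)})=O(1)$. Apply Theorem 2 with horizon $T+1$ and $\delta=\min\{r_0,\varrho\}/2$. By induction, $\mu^{(k)}\in\mathcal U$ whenever $k$ is a multiple of $\lceil T/\tau\rceil$. For every such $k$,

$$\big|z(\mu^{(k+\lfloor\pi/\tau\rfloor)})-z(\mu^{(k)})\big|\ge\varrho.$$

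Two of the predictions equal the real and imaginary parts of $z$ up to $O(\sigma)$, which proves the claim. ∎

For both problems, the continuous-time dynamics converges exponentially to the unique minimizer. The failure is caused by the discretization alone. The loss of uniqueness also does not depend on periodic parameters, as the next result shows. It is proved in Appendix A.3.

**Corollary 2.** Let $\Theta=\mathbb R$. In (16), take $n=1$, $\phi_1=\tanh$ and a large constant $b_1=\kappa$, and add the regularizer $\frac{\varepsilon^2}2\mathbb E_q[\theta^2]$. Then Assumption 2 holds with $\alpha=\sigma^2\eta^4/C$. For all sufficiently small $\sigma$ and all $\eta\le\sigma^2$, the update (1) has at least three fixed points.

## CONCLUSION

On the torus, convexity forces noisy gradient descent to converge for step sizes up to about $\alpha^{1/4}$. Beyond this scale, the discretization can reproduce arbitrary smooth finite-rank interactions, including phase transitions and persistent oscillations.

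Several questions remain. A logarithmic factor separates Theorem 1 from Corollary 1. On $\mathbb R^d$ we proved only the loss of uniqueness. In our examples $\alpha$ is small because the domain is large or the $\ell_2$-penalty is weak, and we do not know whether the threshold is attained when $\alpha$ is small only because of low temperature. Finally, at finite width the iteration is an ergodic Markov chain, and it would be interesting to know how long the oscillations persist there.

# Appendix

## A OMITTED PROOFS

### A.1 Regularity of a Fixed Point

*Proof of Lemma 4.* Write $\pi=\pi_{\bar g}$, and note that $\log\pi$ is $O(1)$-Lipschitz.

*Exponential moments.* We adapt the Herbst argument (Bakry et al., 2014). Let $\Lambda_t(p)=\log\mathbb E_\pi[e^{pf_t}]$ and $\pi_{t,p}\propto e^{pf_t}\pi$. By Lemma 1,

$$\partial_t\Lambda_t(p)=-p(p-1)\,\mathbb E_{\pi_{t,p}}[\nabla f_t\cdot G(\nabla f_t+e)].$$

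Since $\Lambda_0=\Lambda_\eta$, the Cauchy–Schwarz inequality gives $\eta^{-1}\int_0^\eta\mathbb E_{\pi_{t,p}}|\nabla f_t|^2dt\lesssim\eta^4$ for every real $p\ne0,1$. The LSI for $\pi$ gives

$$\partial_p\frac{\Lambda_t(p)}p=\frac{\mathrm{KL}(\pi_{t,p}\|\pi)}{p^2}\le\frac1\alpha\mathbb E_{\pi_{t,p}}|\nabla f_t|^2.$$

The function $\Lambda_t(p)/p$ is smooth at $p=0$. Integrating from $-p$ to $p$, we obtain

$$\frac1\eta\int_0^\eta\frac{\Lambda_t(p)+\Lambda_t(-p)}p\,dt\lesssim\frac{p\eta^4}\alpha\qquad(p>0).\tag{18}$$

*Oscillation.* The logarithm of the periodic heat kernel at time $\eta$ is $O(L/\eta)$-Lipschitz, and hence so is $\log\bar q$. Convolution and the changes of variables in Lemma 1 preserve this bound. Thus $|\nabla f_t|\lesssim L/\eta$.

Since $\pi\ge e^{-O(1)}L^{-d}$, there is $p\lesssim\log(L/\eta)$ such that $f_t$ is within $\frac12$ of its maximum on a set of $\pi$-mass at least $e^{-p}$. The same holds for its minimum. Therefore

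$$\operatorname{osc}f_t\le3+\frac{\Lambda_t(p)+\Lambda_t(-p)}p.$$

By (18) and (11), $\operatorname{osc}f_{t_0}\le4$ for some $t_0$.

For $t\le t'$, the linear map $(S_{t'}^{-1})_\#\,e^{(t'-t)\Delta}\,(S_t)_\#$ sends $\bar q_t$ to $\bar q_{t'}$. It preserves order and sends $\pi$ to $\pi e^{O(\sqrt\eta)}$. Apply it from $t_0$ to $\eta$, and then from $0$ to $t$. This gives $\operatorname{osc}f_t\le5$ for all $t$. As $\bar q_t$ and $\pi$ are probability densities, also $|f_t|\le5$.

*Derivatives.* Let $N_j=\max_{i\le j}\|\nabla^i\bar q/\pi\|_\infty$. These numbers are finite, and $N_0\le e^5$. Put $\psi=(S_0)_\#\bar q-\bar q$. With $\mathcal T_s=\mathrm{id}-s\nabla V_{\bar g}$, we have

$$\psi=\int_0^\eta\nabla\cdot\big((\nabla V_{\bar g}\circ\mathcal T_s^{-1})\,(\mathcal T_s)_\#\bar q\big)\,ds.$$

Hence $|\nabla^{j-1}\psi|\lesssim\eta N_j\pi$ for $1\le j\le5$. Iterating the fixed point equation $\bar q=e^{\eta\Delta}(\bar q+\psi)$ gives

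$$\bar q=e^{l\eta\Delta}\bar q+\sum_{i=1}^le^{i\eta\Delta}\psi.$$

For any function $\chi$ with $|\chi|\le\pi$, the formula $\nabla e^{t\Delta}\chi=(2t)^{-1/2}\mathbb E[\xi\,\chi(\cdot+\sqrt{2t}\,\xi)]$ gives $|\nabla e^{t\Delta}\chi|\lesssim t^{-1/2}\pi$, provided $t$ is below an inverse polynomial. Consequently

$$N_j\lesssim(l\eta)^{-1/2}N_{j-1}+(l\eta)^{1/2}N_j.$$

Choose $l\eta$ to be a small inverse polynomial and absorb the last term. By induction, $N_5\lesssim1$.

It follows that $\tilde\nu_t=e^{t\Delta}(S_0)_\#\bar q$ satisfies $|\nabla^i\tilde\nu_t|\lesssim\tilde\nu_t$ for $i\le5$. Now $\log\bar q_t=\log\tilde\nu_t\circ S_t+\log\det A$ and $\partial_t\tilde\nu_t=\Delta\tilde\nu_t$. Thus $|\nabla f_t|\lesssim1$ and $\|\partial_t^2\log\bar q_t\|_{C^1}\lesssim1$. Since $\log(\bar q_t/\bar q)$ vanishes at $t=0$ and $t=\eta$, its $C^1$ norm is $O(\eta^2)$. ∎

### A.2 Averaging over the Fast Variable

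*Proof of Lemma 5.* Put

$$w(y;a)=\cos y-4a\sin2y,\qquad\phi_m=\sum_jm_j\phi_j,\qquad a(u)=\sigma\sum_jm_j(b_j+\nabla\phi_j)(u).$$

Then $V_m(\theta)=\phi_m(u)+\sum_iw(\theta_i;a_i(u))$. Each derivative in $\theta$ that falls on $u$ produces a factor $\varepsilon$. Primes denote derivatives in $y$. Let $\nu_t$ be the curve of Lemma 1, and write $\pi=\pi_m$ and $D_t=\mathbb E_{\nu_t}|\nabla\log(\nu_t/\pi)|^2$.

*Step 1: local equilibrium.* Fix $i$. Let $\psi(y,u)$ be $2\pi$-periodic in $y$, with bounded $C^1$ norm. Let $\bar\psi(u)$ be its mean under the density proportional to $e^{-w(y;a_i(u))}$.

The function $\Upsilon=e^w\int_0^y(\psi-\bar\psi)e^{-w}$ is periodic and satisfies $\Upsilon'-w'\Upsilon=\psi-\bar\psi$. Evaluated at $(\theta_i,u)$, it therefore satisfies $\partial_{\theta_i}(\pi\Upsilon)/\pi=\psi-\bar\psi+O(\eta)$. Integration by parts gives

$$\mathbb E_{\nu_t}[\psi(\theta_i,u)]=\mathbb E_{\nu_t}[\bar\psi(u)]+O(\sqrt{D_t}+\eta).\tag{19}$$

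*Step 2: the mean force.* Let $\tilde w=\frac12w''-\frac14w'^2$. By (4), $e_i=\mathsf e(\theta_i;a_i(u))+O(\eta^3)$, where

$$\mathsf e=st\,(\tilde w'''-\tilde w''w')-s(t-s)\,w''\tilde w'+s^2w''w'''.$$

We have $w'=-\sin y-8a\cos2y$ and $w''=-\cos y+16a\sin2y$, so $\operatorname{av}(w'w''^2)=8a-2a=6a$. Integrating by parts,

$$\operatorname{av}(\mathsf e)=s^2\operatorname{av}(w''\tilde w')=-\frac{s^2}2\operatorname{av}(w'w''^2)=-3as^2.\tag{20}$$

*Step 3: the test function.* Define

$$J(y;a)=\frac{e^w}{\operatorname{av}(e^w)},\qquad\beta(a)=\frac1{\operatorname{av}(e^w)\operatorname{av}(e^{-w})}=\beta_0+O(|a|).$$

For any function $\psi$, the mean of $J\psi$ in Step 1 is $\beta(a)\operatorname{av}(\psi)$. Let $\chi(y;a)=\int_0^y(J-1)$, which is periodic, and set

$$\Xi_m=\varphi(u)+\varepsilon\sum_i\partial_i\varphi(u)\,\chi(\theta_i;a_i(u)),\qquad Z_i=\varepsilon\,\partial_i\varphi(u)\,J(\theta_i;a_i(u))\,e^{\eta W_m}.$$

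The two stated bounds on $\Xi_m$ are immediate. Moreover $G\nabla\Xi_m=Z+O(\varepsilon\eta)$. By Lemma 1 and integration by parts,

$$\frac d{dt}\mathbb E_{\nu_t}[\Xi_m]=\mathbb E_{\nu_t}\Big[\frac{\nabla\cdot(\pi Z)}\pi-Z\cdot e\Big]+O\big(\varepsilon\eta(\sqrt{D_t}+\eta^2)\big).$$

In the product $\pi Z_i$, the factors $e^{\pm w(\theta_i;a_i)}$ and $e^{\pm\eta W_m}$ cancel. Thus $\pi Z_i$ depends on $\theta_i$ only through $u$, and

$$\frac{\nabla\cdot(\pi Z)}\pi=\varepsilon^2\sum_iJ(\theta_i;a_i(u))\,(\partial_i^2\varphi-\partial_i\phi_m\,\partial_i\varphi)(u)+O(\sigma\varepsilon^2).$$

Apply (19) to both terms, using (20) for the second. Note that $\varepsilon\eta^3=\varepsilon^2\eta/\sigma\le\sigma\varepsilon^2$. The slow variable moves by $O(\varepsilon)$ in mean during the step, so we may then replace $\nu_t$ by $q$. We obtain

$$\frac d{dt}\mathbb E_{\nu_t}[\Xi_m]=\beta_0\varepsilon^2\,\mathbb E_q[\Delta\varphi-\nabla\phi_m\cdot\nabla\varphi]+3s^2\beta_0\varepsilon\,\mathbb E_q[a\cdot\nabla\varphi]+O\big(\sigma\varepsilon^2+\varepsilon\eta\sqrt{D_t}\big).$$

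Finally, $\int_0^\eta3s^2dt=\eta^3$ and $\eta^2a=\varepsilon(\sum_jm_jb_j+\nabla\phi_m)$. After integration over $t$, the terms containing $\nabla\phi_m$ cancel, and the lemma follows. ∎

### A.3 Euclidean Parameters

*Proof of Corollary 2.* The potential is $V_m=V_m^\circ+u^2/2$, where $V_m^\circ$ and its derivatives are bounded. The LSI follows from the Gaussian LSI and the Holley–Stroock lemma.

For $|m|\le2$, the chain $P_m$ is a linear contraction plus a bounded term and Gaussian noise. It has a unique invariant law $\rho_m$, which has Gaussian tails and is weakly continuous in $m$. These tails justify the integrations by parts below.

Define $W_m$ from $V_m^\circ$ instead of $V_m$. The proof of Lemma 1 is unchanged, except that the first-order terms now leave

$$s\big(\nabla^2V_m^\circ\nabla V_m^\circ-\nabla^2V_m\nabla V_m\big).$$

Since $\nabla V_m-\nabla V_m^\circ=\varepsilon u$, the force $e$ changes in total by $O(\eta\varepsilon(1+|u|))$.

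Apply Lemma 2 with $q=\rho_m$ and $\Pi_t=\pi_m$. We get

$$\mathsf D\le2\mathsf R,\qquad\mathrm{KL}(\rho_m\|\pi_m)\le\frac{C\mathsf R}{\eta\varepsilon^2},\qquad\mathsf R\le C\eta^5+C\eta^3\varepsilon^2\,\mathbb E_{\rho_m}[u^2].$$

The variational formula for entropy gives $\mathbb E_{\rho_m}[u^2]\le C(1+\mathrm{KL}(\rho_m\|\pi_m))$. Together these imply $\mathbb E_{\rho_m}[u^2]\le C\sigma^{-2}$ and $\mathsf D\le C\eta^5$.

Now follow Appendix A.2 for a function $\varphi$ with bounded derivatives of all positive orders. There are two new terms.

- The change in $e$ contributes $O(\eta\varepsilon^2(1+|u|))$ to $Z\cdot e$.
- The quantity $\nabla\cdot(\pi Z)/\pi$ gains the term $-\varepsilon^2Je^{\eta W_m}u\varphi'(u)$.

For the second term, the Cauchy–Schwarz inequality multiplies the error in (19) by $1+\mathbb E_{\nu_t}[u^2]^{1/2}\le C/\sigma$. Averaged over $t$, that error is $O(\eta/\sigma)=O(\sigma)$. Hence

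$$\big|\mathbb E_{\rho_m}[\varphi''(u)+(\kappa m-u)\varphi'(u)]\big|\le C\sigma\,(1+\mathbb E_{\rho_m}|u|).$$

Taking $\varphi=\sqrt{1+u^2}$ gives $\mathbb E_{\rho_m}|u|\le C$ for small $\sigma$, so the laws of $u$ are tight. Taking compactly supported $\varphi$ shows that they converge to $\mathcal N(\kappa m,1)$ as $\sigma\to0$, uniformly in $\eta\le\sigma^2$.

For large $\kappa$ and small $\sigma$, the continuous function $m\mapsto\mathbb E_{\rho_m}[h_1]-m$ therefore has signs $+,-,+,-$ at $m=-2,-\frac12,\frac12,2$. Its zeros give at least three distinct fixed points. ∎
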